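# Learning Bellman Complete Representations Is Computationally Harder than Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation representation learning needs in Offline Policy Evaluation (OPE). Chang et al. (2022) showed that polynomially many transitions suffice when a class of representations contains one that is linear Bellman complete and has good coverage. We show that this guarantee cannot be upgraded to polynomial time, even when supervised learning over the class is easy. Our class has one neuron per time step, and well-specified regression over it takes polynomial time under every input distribution. Nevertheless, if Learning with Errors (LWE) is subexponentially hard, no polynomial-time algorithm evaluates the policy to constant error or finds an approximately Bellman complete representation. This holds with deterministic dynamics, exact Bellman completeness, and transitions drawn from the target policy itself. The same instances become easy given whole rollouts of that policy, which separates bootstrapping from Monte Carlo regression. With off-policy transitions, a single neuron is already hard under polynomial LWE.

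## 1 Introduction

Reinforcement Learning (RL) with rich function classes is usually built on supervised learning. Theory grants the learner a way to fit its class to labels and asks what else is needed. For policy evaluation one might hope that nothing else is, since there is no exploration and no maximization over actions. In low-rank MDPs this is true: every regression made by Fitted Q-Evaluation (FQE) is well specified.

Chang et al. (2022) went beyond low-rank MDPs. They assume that some member of a representation class $\Phi$ is linear Bellman complete and well conditioned. Their algorithm, BCRL, uses polynomially many samples, but it solves a bilevel program in which the representation appears in both the prediction and the target. Can this program be replaced by an efficient algorithm whenever regression over $\Phi$ is efficient?

We answer this question negatively, under LWE. Our main result (Theorem 4.1) needs none of the usual sources of difficulty in OPE. Rewards and transitions are deterministic, completeness is exact, the data are on-policy, and the density ratio is 2. The dimension and horizon are polylogarithmic in the input size $n$. BCRL succeeds with $\widetilde O(n)$ transitions, while every algorithm needs superpolynomial time, whatever hypotheses it uses internally.

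Two positive results locate the boundary. The problem is easy given whole rollouts of the target policy. It is also easy given an *agnostic* least squares oracle, which must fit arbitrary labels. So, for evaluation in deterministic systems, the bilevel program can be weakened to agnostic regression but not to well-specified regression. We also extend the hardness to trajectories of a known behavior policy and to representations of dimension one.

### 1.1 Related Work

**Statistical limits of OPE:** Foster et al. (2022) and Jia et al. (2024) show that realizability and a bounded density ratio do not give polynomial sample complexity. As Foster et al. observe, such bounds cannot hold for deterministic dynamics. Our instances are statistically easy. Section 5 borrows the hidden subset of the first paper and the delay idea of the second.

**Computational limits of RL:** Kane et al. (2022) prove hardness of online control with linear value functions. With known linear Bellman complete features and deterministic transitions, efficient algorithms exist (Mhammedi et al., 2026). Closest to our work, Golowich et al. (2024) cryptographically separate reward-free exploration from regression in block MDPs, and Rohatgi and Foster (2025) study which oracles exploration requires. In block MDPs, evaluation from well-covered data reduces to well-specified regression. To our knowledge, ours is the first such separation for evaluating a fixed policy.

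**Hardness of learning a neuron:** Klivans and Sherstov (2009) express lattice decryption through polynomial thresholds. Daniely (2016), Diakonikolas et al. (2022) and Tiegel (2023) prove that halfspaces are hard to learn from corrupted labels, using polynomials that decode on a typical range of inputs. Lemma 4.3 builds on that idea. Those lower bounds need misspecified labels, which exact Bellman completeness forbids. Our main step is to obtain hardness with no misspecification at all.

## 2 Preliminaries

Consider a discounted MDP with finite state and action spaces, rewards $|r(s,a)|\le1$, and discount $\gamma$. For a target policy $\pi_e$ and an initial distribution $p_0$, let $V_{p_0}$ be the expected discounted return and $d_{p_0}$ the normalized discounted state-action occupancy. The learner receives i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\nu$ and must estimate $V_{p_0}$. It knows $\gamma$, $\pi_e$, $p_0$, and a class $\Phi$ of maps into the unit ball of $\mathbb R^d$.

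**Definition 2.1.** An instance is *$(\beta,C)$-valid* if its transitions are deterministic, $d_{p_0}\le C\nu$, and some $\phi^\star\in\Phi$ satisfies $\mathbb E_\nu[\phi^\star\phi^{\star\top}]\succeq\beta I$ and

$$r(s,a)=\rho^\top\phi^\star(s,a),\qquad \gamma\,\phi^\star(s',\pi_e)=M\phi^\star(s,a)\qquad\text{for all }(s,a),\tag{1}$$

where $\|\rho\|_2\le1$ and $\|M\|_2\le\gamma$.

A representation $\phi$ is *$\varepsilon_\nu$-approximately linear Bellman complete* with radius $W$ if

$$\max_{\|w_1\|\le W}\ \min_{\|w_2\|\le W}\|w_2^\top\phi-\mathcal T(w_1^\top\phi)\|_\nu\le\varepsilon_\nu,$$

where $\mathcal T$ is the Bellman operator of $\pi_e$. Equation (1) gives $\varepsilon_\nu=0$ with $W=1/(1-\gamma)$, by taking $w_2=\rho+M^\top w_1$. Valid instances therefore satisfy every assumption of Chang et al. (2022). We use two of their results.

- Their Theorem 4.5: BCRL attains error $\varepsilon$ with $\widetilde O(\log|\Phi|)\cdot\mathrm{poly}(d,1/\beta,C,\frac1{1-\gamma},1/\varepsilon)$ tuples.
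- Their Theorem 3.3: suppose $\phi$ has dimension $d'$, norm at most one, and error $\varepsilon_\nu$. For $\delta<0.1$, with probability $1-\delta$, $K$ rounds of Least Squares Policy Evaluation (LSPE) on $N$ tuples have evaluation error at most

$$\frac{\gamma^{K/2}}{1-\gamma}+\frac{4\sqrt C\,\varepsilon_\nu}{(1-\gamma)^2}+\frac{480\sqrt C(1+W)d'\log N\sqrt{\log(10/\delta)}}{(1-\gamma)^2\sqrt N}.\tag{2}$$

Our hardness assumption is LWE (Regev, 2009).

**Assumption 2.2 (LWE against size $T$).** There are a modulus $8\le q\le\mathrm{poly}(m)$ and a distribution $\chi$ on the integers in $[-q/8,q/8]$ with the following property. Let $k\in\mathbb Z_q^m$ be uniform. For all large $m$, no circuit of size $T(m)$ has advantage $1/m^2$ in distinguishing uniform elements of $\mathbb Z_q^{m+1}$ from independent samples $(c',\langle c',k\rangle+e)$, where $c'$ is uniform and $e\sim\chi$.

*Polynomial LWE* asks this for every polynomial $T$, and *subexponential LWE* asks it for $T=2^{m^{3/4}}$. For the usual truncated Gaussian noise, the best known attacks take time $2^{\Omega(m)}$.

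To encrypt a bit $\mu$, draw an LWE sample and add $\mu\lfloor q/2\rfloor$ to its last coordinate. Call the result $\mathrm{Enc}_k(\mu)$. For any $c=(c',c'')$, set $\mathrm{Dec}_k(c)=1$ if $[c''-\langle c',k\rangle]_q\in[q/4,3q/4)$, and $\mathrm{Dec}_k(c)=0$ otherwise. Decryption is always correct.

**Notation.** We write $[t]_q\in\{0,\dots,q-1\}$ for the residue of $t$, $e_h$ for a standard basis vector, $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$, and $f(s,\pi_e)=\mathbb E_{a\sim\pi_e(s)}f(s,a)$. Logarithms are natural.

## 3 Regression over the Representation Class

We first fix the class and show what can be done efficiently. Each state has a known step $h(s)\in\{1,\dots,d\}$. Each pair has a known input $x(s,a)\in[-n,n]^n$, computable in time $\mathrm{poly}(n)$, and there are at most $n$ actions. The class $\Phi_{n,d}$ has one hard-tanh neuron per step:

$$\phi_u(s,a)=\mathrm{clip}\big(\langle u_{h(s)},x(s,a)\rangle\big)\,e_{h(s)},\qquad u_1,\dots,u_d\in\{-n,\dots,n\}^n .$$

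Thus $\log|\Phi_{n,d}|\le nd\log(2n+1)$. The next statement is a small variant of the GLMtron guarantee of Kakade et al. (2011).

**Proposition 3.1 (Well-specified regression is easy).** *Let $(s,a,Y)$ have any distribution with $|Y|\le W$ and $\mathbb E[Y\mid s,a]=w^\top\phi_u(s,a)$, where $\|w\|_2\le W$. In time $\mathrm{poly}(n,d,W,1/\varepsilon)$, one can learn this conditional mean to mean squared error $\varepsilon$ with probability $0.9$.*

Consequently, valid instances with on-policy $\nu$ are easy if whole rollouts of $\pi_e$ are available. Label a pair by $1/(1-\gamma)$ times the reward $G$ steps later, where $\Pr(G=t)=(1-\gamma)\gamma^t$. This label has mean $Q^{\pi_e}=\rho^\top(I-M)^{-1}\phi^\star$, so Proposition 3.1 applies. Mean squared error $\varepsilon$ gives evaluation error at most $\sqrt{C\varepsilon/(1-\gamma)}$.

Single transitions also suffice if the regression routine is stronger.

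**Proposition 3.2 (Agnostic regression suffices).** *Let $\Phi$ be any finite class, and let $\mathcal F=\{w^\top\phi:\phi\in\Phi,\ \|w\|_2\le1/(1-\gamma)\}$. Suppose an oracle minimizes the squared loss over $\mathcal F$ on arbitrary labelled data. Then every valid instance can be evaluated to error $\varepsilon$, with probability $0.9$, using time and oracle calls polynomial in $d,\log|\Phi|,|\mathcal A|,C,\frac1{1-\gamma},1/\varepsilon$.*

Both propositions use standard tools and are proved in Appendix A.

## 4 Hardness of Representation Learning

We say that an algorithm *evaluates to error $\varepsilon$* on a set of instances if, on each of them, its output is within $\varepsilon$ of $V_{p_0}$ with probability at least $2/3$. It may draw as many tuples as its running time allows.

**Theorem 4.1 (Hardness with on-policy data).** *Assume subexponential LWE. Consider the $(\frac1{3d},2)$-valid instances for $\Phi_{n,d}$ in which $d=\frac1{1-\gamma}\le\log^{3/2}n$ and $\nu$ is a discounted occupancy of $\pi_e$. No algorithm running in time $\exp(\log^{1.1}n)$ evaluates to error $1/3$ on these instances.*

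The same obstacle applies to any method that learns a representation and then runs linear evaluation.

**Corollary 4.2.** *Assume subexponential LWE. On these instances, no polynomial-time algorithm outputs, with probability $0.9$, a radius $W\le\mathrm{poly}(n)$ and a circuit for a representation of norm at most one with $\varepsilon_\nu\le1/(40d^2)$. The representation may have any dimension and need not lie in $\Phi_{n,d}$.*

### 4.1 Construction

We want a neuron to read a value that is hidden from the learner. It cannot decrypt perfectly, since Proposition 3.1 would then break the encryption. The next lemma lets it fail on a fixed small fraction of actions.

**Lemma 4.3 (Masked decryption).** *For all large $m$ there are an integer $n$, a set $B$ of at most $n-2$ masks, a number $\alpha\in(0,1]$, and vectors $U(k),X(c,b)\in\{-n,\dots,n\}^{n-1}$, with $X$ computable in time $\mathrm{poly}(n)$, as follows. For every key $k$ and ciphertext $c$, the integers $\langle U(k),X(c,b)\rangle$, $b\in B$, are nonzero, and*

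- *all of them are positive if $\mathrm{Dec}_k(c)=0$;*
- *exactly a fraction $\alpha$ of them are negative if $\mathrm{Dec}_k(c)=1$.*

*One can choose either of the following:*

*(a) $\alpha\ge1-2/m^2$ and $m^{2/3}\le\log n=O(m^{2/3}\log^{3/2}m)$;*

*(b) $\alpha\ge1/n$ and $n=\mathrm{poly}(m)$.*

The proof is in Appendix B. Because $\alpha$ depends on neither $k$ nor $c$, Bellman completeness will be exact.

**Cells.** A *cell* is a pair $(y,c)$, where $y\in\{\pm1\}$ is a public sign and $c$ is a ciphertext. Under the key $k$, its *flag* is $\mu=\mathrm{Dec}_k(c)$ and its *content* is $(-1)^\mu y$.

The actions are $B\cup\{\mathsf{flip}\}$. In every state, $\pi_e$ plays $\mathsf{flip}$ with probability $\tau=\frac{1-\alpha}{2-\alpha}$ and otherwise plays a uniform mask. The *output* of a cell under an action is

$$\sigma=\begin{cases}y\cdot\mathrm{sign}\langle U(k),X(c,b)\rangle,&a=b\in B,\\-y,&a=\mathsf{flip}.\end{cases}$$

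This is a neuron with weights $(U(k),1)$. Its input is $(yX(c,b),0)$ for a mask and $(0,-y)$ for $\mathsf{flip}$.

Put $\lambda=\alpha/(2-\alpha)$, so that $\lambda=1-2\tau=\alpha(1-\tau)$. The mean output is $(1-2\tau)y=\lambda y$ if $\mu=0$, and $(1-2\tau-2\alpha(1-\tau))y=-\lambda y$ if $\mu=1$. Hence every cell satisfies

$$\mathbb E_{a\sim\pi_e}[\sigma]=\lambda\cdot\text{content}.\tag{3}$$

Define the *guess* $\hat y$ to be $-y$ under $\mathsf{flip}$ and the content otherwise. It can be computed from $(y,\mu,a)$ without the key. For every cell,

$$\Pr_{a\sim\pi_e}(\sigma\ne\hat y)=(1-\tau)(1-\alpha)\mu=\tau\mu.\tag{4}$$

**The MDP.** Use Lemma 4.3(a), and set $d=m$ and $\gamma=1-1/d$. An instance has a secret sign $\theta$ and keys $k_2,\dots,k_d$.

- The states of step 1 are pairs $(v,z)\in\{\pm1\}\times\mathbb Z_q^m$. Under every action the output is $\sigma=\theta v$, given by weights $(0,\theta)$ and input $(0,v)$. The guess is $\hat y=+1$.
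- The states of step $h\in\{2,\dots,d\}$ are cells under the key $k_h$.
- A pair at step $h<d$ pays zero and moves to the cell
$$\big(\hat y,\ \mathrm{Enc}_{k_{h+1}}(\mathbf 1\{\sigma\ne\hat y\})\big).\tag{5}$$
- A pair at step $d$ pays $\sigma$ and moves to an absorbing state $\bot$, which has input and reward zero.

The encryption coins in (5) are fixed in advance for each pair $(s,a)$, so the dynamics are deterministic. Let $p_{\rm all}$ be uniform on the states of step 1, and let $p_0$ be uniform on those with $v=+1$. The data distribution is $\nu=d_{p_{\rm all}}$.

### 4.2 Hardness Analysis

**Lemma 4.4.** *For all large $m$, every such instance is $(\frac1{3d},2)$-valid and has $\theta V_{p_0}>1/3$.*

*Proof.* Take $\phi^\star=\sigma e_h\in\Phi_{n,d}$. The cell (5) has content $\sigma$. By (3), equation (1) holds with $\rho=e_d$ and $M=\gamma\lambda\sum_{h<d}e_{h+1}e_h^\top$. The covariance is diagonal, with entries $(1-\gamma)\gamma^{h-1}\ge1/(3d)$. Since $p_0\le2p_{\rm all}$, we have $d_{p_0}\le2\nu$. Finally, $\lambda\ge1-4/m^2$, so

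$$\theta V_{p_0}=(\gamma\lambda)^{d-1}\ge e^{-1}(1-4/m)>1/3.\qquad\square$$

**Lemma 4.5.** *Assume subexponential LWE. Fix $N\le2^{m^{3/4}}$ and steps $h_1,\dots,h_N$. Draw the keys and coins at random. Let the $i$-th tuple be the transition at step $h_i$ of an independent rollout of $\pi_e$ from $p_{\rm all}$. Given these tuples, circuits of size $2^{o(m^{3/4})}$ distinguish $\theta=+1$ from $\theta=-1$ with advantage $O(1/m)$.*

*Proof sketch.* By (4), the probability of a nonzero flag shrinks by a factor $\tau$ at each step. So, with overwhelming probability, every observed reward at step $d$ equals the guess. The last key is then used only to encrypt, and its ciphertexts can be replaced by uniform vectors. This erases the only record of where the previous neuron failed, so the previous key is now used only to encrypt as well. Continuing backward removes every key, and finally $\theta$. $\square$

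Appendix C gives the full proof and deduces Theorem 4.1 and Corollary 4.2.

**Comparison to low-rank MDPs.** In a low-rank MDP, the backup of every bounded function is linear in $\phi^\star$. FQE therefore makes only well-specified calls, whatever errors it made earlier. Linear Bellman completeness promises this only for functions already in the span of $\phi^\star$, so a slightly wrong fit can make the next regression slightly misspecified. Theorem 4.1 shows that no efficient algorithm can avoid the consequences. The added generality of Bellman completeness thus has a computational price.

## 5 Further Settings

**Trajectories of a behavior policy.** Whole rollouts help when they follow $\pi_e$. They need not help otherwise.

**Theorem 5.1.** *Assume subexponential LWE. No algorithm running in time $\exp(\log^{1.1}n)$ evaluates to error $1/3$ on the $(\frac1{2d^2},4d)$-valid instances for $\Phi_{n,d}$ with $d=\frac1{1-\gamma}\le2\log^3n$. This holds even if $\nu$ is an occupancy of a known policy $\pi_b\ge\pi_e/2$ and the algorithm receives whole trajectories of $\pi_b$.*

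**A single neuron.** Chang et al. (2022) allow any $\nu$ that covers the target. In that generality, both the dimension and the horizon can be constant.

**Theorem 5.2.** *Consider the $(1,4)$-valid instances for $\Phi_{n,1}$ with $\gamma=1/2$. Under polynomial LWE, no polynomial-time algorithm evaluates to error $1/(5n)$ on these instances. Under subexponential LWE, none evaluates to error $1/3$.*

Both theorems are proved in Appendix D.

## 6 Conclusion

A linear Bellman complete representation can be identifiable from few transitions, belong to a class with efficient regression, and still be impossible to find efficiently. Under LWE, the sample guarantee of BCRL therefore has no polynomial-time counterpart based on well-specified regression alone. Our on-policy lower bound is quasi-polynomial and needs subexponential LWE, and all our constructions use a randomized target policy. We do not know whether these restrictions can be removed.

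# Appendices

## A Proofs for Regression

*Proof of Proposition 3.1.* Fix a step $j$ and a point $\hat w$ of a grid of spacing $\zeta$ in $[-W,W]$. Run $T$ rounds of projected online gradient descent on $[-n,n]^n$, with iterates $v_t$. Each round uses a fresh example and the vector

$$g_t=\mathbf 1\{h(s)=j\}\,\mathrm{sign}(\hat w)\big(\hat w\,\mathrm{clip}\langle v_t,x\rangle-Y\big)x.$$

The domain has diameter $2n^{3/2}$, and $\|g_t\|_2\le2Wn^{3/2}$. The regret is at most the product of these two bounds times $\sqrt T$ (Zinkevich, 2003), so

$$\frac1T\sum_t\langle g_t,v_t-u_j\rangle\le\frac{4Wn^3}{\sqrt T}.$$

Suppose $|\hat w-w_j|\le\zeta$. Since clip is nondecreasing and 1-Lipschitz,

$$\mathbb E[\langle g_t,v_t-u_j\rangle\mid v_t]\ge|\hat w|\,\mathbb E\Big[\mathbf 1\{h(s)=j\}\big(\mathrm{clip}\langle v_t,x\rangle-\mathrm{clip}\langle u_j,x\rangle\big)^2\Big]-2n^3\zeta.$$

Hence the expected squared error of $\hat w\,\mathrm{clip}\langle v_t,\cdot\rangle$ on step $j$, averaged over $t$, is at most $2W(4Wn^3/\sqrt T+2n^3\zeta)+2\zeta^2$. Polynomial $T$ and $1/\zeta$ make this at most $\varepsilon/(40d)$.

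By Markov's inequality, with probability $0.95$ the best candidates for the $d$ steps have total error at most $\varepsilon/2$. For each step, select a candidate by its squared loss on a fresh sample. There are polynomially many candidates, so by Hoeffding's inequality a polynomial sample adds at most $\varepsilon/2$, with probability $0.95$. $\square$

*Proof of Proposition 3.2.* Let $W=1/(1-\gamma)$ and $L(f)=\mathbb E_\nu(f(s,a)-r-\gamma f(s',\pi_e))^2$. By determinism, $L(f)=\|f-\mathcal Tf\|_\nu^2$. The empirical version $\widehat L$ is a convex quadratic in the values of $f$ at no more than $N(|\mathcal A|+1)$ pairs, and it vanishes at $Q^{\pi_e}\in\mathcal F$.

Given any vector $g$ on these pairs, call the oracle with labels $-\Lambda g$. Expanding the square shows that its answer minimizes $\langle g,f\rangle$ over $\mathcal F$ to within $N(|\mathcal A|+1)W^2/(2\Lambda)$. Choose $\Lambda$ to make this $W^2/T$.

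Run $T$ Frank–Wolfe steps (Jaggi, 2013) over the convex hull of $\mathcal F$, with step sizes $\eta_t=2/(t+2)$ for $t\ge0$. Convexity gives

$$\widehat L(f_{t+1})\le(1-\eta_t)\widehat L(f_t)+\eta_tW^2/T+16W^2\eta_t^2,$$

so $\widehat L(f_T)=O(W^2/T)$. The output is a fixed convex combination of $T$ members of $\mathcal F$. Such combinations have a sup-norm $1/N$-cover of log size $S=T(\log|\Phi|+d\log(3WN))$. Hoeffding's inequality gives $L(f_T)=O(W^2/T+W^2\sqrt{S/N})$ with probability $0.95$.

Finally, telescoping gives $V_{p_0}-\mathbb E_{p_0}f(s,\pi_e)=W\,\mathbb E_{d_{p_0}}[\mathcal Tf-f]$, which is at most $W\sqrt{CL(f)}$ in absolute value. Choose polynomial $T$ and $N$, and average $f_T(s,\pi_e)$ over samples from $p_0$. $\square$

## B Proof of Masked Decryption

*Proof of Lemma 4.3.* In both cases we construct an integer $t=\langle U_1(k),X_1(c,b)\rangle$ and a set of integers $E(c,b)$ that does not depend on $k$. The event $t\in E(c,b)$ will hold for no mask if $\mathrm{Dec}_k(c)=0$, and for exactly a fraction $\alpha$ of masks otherwise.

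This suffices. Suppose $E(c,b)$ is a union of at most $R$ disjoint integer intervals $[l_i,r_i]$, and put

$$\Pi(t)=\prod_i(2t-2l_i+1)(2t-2r_i-1)=\sum_{j=0}^{2R}\kappa_jt^j.$$

At integers, $\Pi$ takes odd values and is negative exactly on $E(c,b)$. Its coefficients depend only on $(c,b)$. Therefore $\Pi(t)=\langle U(k),X(c,b)\rangle$ for

$$U=\big(U_1^{\otimes j}\big)_{j=0}^{2R},\qquad X=\big(\kappa_jX_1^{\otimes j}\big)_{j=0}^{2R}.$$

Take $n$ to be two more than the largest of the dimension, the absolute entries and $|B|$, and pad with zeros.

**(a)** Split the $m$ coordinates into $J=\lceil m^{2/3}\rceil$ blocks of size at most $g=\lceil m^{1/3}\rceil$. Write $c'_j$ and $k_j$ for the blocks of $c'$ and $k$. Let $B=\mathbb Z_q^J$ and

$$t=\sum_{j=1}^J\big[\langle c'_j,k_j\rangle+b_j\big]_q.$$

Let $X_1$ concatenate the one-hot encodings of the pairs $(c'_j,b_j)$, and let $U_1$ list the corresponding summands. Then $t=\langle U_1,X_1\rangle$, in dimension at most $Jq^{g+1}$.

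For fixed $(k,c)$ and uniform $b$, the summands are independent and uniform on $\{0,\dots,q-1\}$. Let $I$ be the set of integers in $[0,Jq]$ within $q\sqrt{J\log m}$ of $J(q-1)/2$. Then $\alpha=\Pr_b(t\in I)$ does not depend on $(k,c)$, and Hoeffding's inequality gives $\alpha\ge1-2/m^2$. Define

$$E(c,b)=\Big\{t'\in I:\ \big[c''+\textstyle\sum_jb_j-t'\big]_q\in[q/4,3q/4)\Big\}.$$

Since $t\equiv\langle c',k\rangle+\sum_jb_j\pmod q$, we have $t\in E(c,b)$ exactly when $t\in I$ and $\mathrm{Dec}_k(c)=1$.

The set $E(c,b)$ consists of at most $R=O(\sqrt{J\log m})$ intervals. The dimension is at most $(2R+1)(Jq^{g+1})^{2R}$, the entries are at most $(5Jq)^{2R}$ in absolute value, and $|B|=q^J$. Hence

$$m^{2/3}\le\log n=O\big((Rg+J)\log m\big)=O(m^{2/3}\log^{3/2}m).$$

**(b)** Take $U_1=k$ and $X_1=c'$ as vectors in $\{0,\dots,q-1\}^m$, so that $0\le t<mq^2$. Let $B=\{0,\dots,mq-1\}$ and

$$E(c,b)=\{t'\in[bq,(b+1)q):[c''-t']_q\in[q/4,3q/4)\}.$$

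Exactly one mask has $t\in[bq,(b+1)q)$. So $\alpha=1/|B|$, $R=2$, and $n=\mathrm{poly}(m)$. $\square$

## C Proofs for Hardness of Representation Learning

*Proof of Lemma 4.5.* Fix $\theta$. We change the law of the data in stages until it no longer depends on $\theta$.

**Fresh coins.** Run the rollouts one after another, drawing the coins of a pair when it is first used. This agrees with drawing fresh coins at every use until some state other than $\bot$ is repeated. With fresh coins, each such state contains an independent uniform vector in $\mathbb Z_q^m$, namely $z$ or $c'$. The two experiments therefore differ by at most $dN^2q^{-m}$ in total variation. From now on the coins are fresh.

**Sampling a tuple directly.** Along a rollout, the public sign and the flag form a Markov chain. At step 2 the sign is $+1$ and the flag is a fair bit, for either $\theta$. From $(y,\mu)$, the chain moves to $(-y,0)$ with probability $\tau$. Otherwise the new sign is $(-1)^\mu y$, and the new flag is 1 with probability $(1-\alpha)\mu$.

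By Lemma 4.3, these probabilities hold for every key and ciphertext. So the law $P_h$ of $(y,\mu)$ at step $h$ depends on neither the keys nor $\theta$, and $P_h(\mu=1)=\tau^{h-2}/2$. Given the keys, the tuples are independent, and one from step $h\ge2$ can be drawn as follows.

1. Draw $(y,\mu)\sim P_h$ and $a\sim\pi_e$, and compute $\hat y$ from $(y,\mu,a)$.
2. Draw $c=\mathrm{Enc}_{k_h}(\mu)$, and compute $\sigma$ using $k_h$.
3. If $h<d$, form the next cell by (5). If $h=d$, set the reward to $\sigma$.

The output $\sigma$ is used only in the next plaintext or in the final reward.

**The final reward.** By (4), a tuple from step $d$ has $\sigma\ne\hat y$ with probability $\tau^{d-1}/2\le2^{-m}$. Replacing its reward by $\hat y$ changes the law of the data by at most $N2^{-m}$. Call the resulting law $\mathcal H_{d+1}$.

**Removing the keys.** For $2\le j\le d$, obtain $\mathcal H_j$ from $\mathcal H_{d+1}$ by replacing every ciphertext of steps $j,\dots,d$ with an independent uniform vector. Guesses are still computed from the sampled $(y,\mu,a)$.

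In $\mathcal H_{j+1}$ the outputs at step $j$ are never used, so $k_j$ serves only to encrypt. Each of its plaintexts is either drawn from $P_j$ or computed from $k_{j-1}$ (from $\theta$, when $j=2$).

Given a list of $N$ vectors in $\mathbb Z_q^{m+1}$, we can therefore draw the other keys ourselves and generate the data as in $\mathcal H_{j+1}$. To encrypt $\mu$ at step $j$, we add $\mu\lfloor q/2\rfloor$ to the last coordinate of the next list element. A list of LWE samples yields $\mathcal H_{j+1}$, and a uniform list yields $\mathcal H_j$.

By averaging, all other randomness can be fixed without decreasing the advantage. The reduction then only adds constants to the list and runs the distinguisher, so its size is $2^{o(m^{3/4})}$. By Assumption 2.2, the advantage between $\mathcal H_{j+1}$ and $\mathcal H_j$ is below $1/m^2$.

The sign $\theta$ enters only the plaintexts of step 2, so $\mathcal H_2$ does not depend on it. Summing over the stages, for both signs, bounds the advantage by

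$$2\big(dN^2q^{-m}+N2^{-m}+d/m^2\big)=O(1/m).\qquad\square$$

*Proof of Theorem 4.1.* Lemma 4.3(a) gives $d=m\le\log^{3/2}n$. By Lemma 4.4, an estimate with error at most $1/3$ has sign $\theta$. A successful algorithm thus distinguishes the two signs with advantage at least $1/3$.

A tuple from $\nu$ comes from a rollout at an independently chosen step, and tuples at $\bot$ carry no information. We may therefore condition on the steps and apply Lemma 4.5. Since $\log^{1.1}n=o(m^{3/4})$, the algorithm reads $2^{o(m^{3/4})}$ tuples and has circuits of size $2^{o(m^{3/4})}$. For large $m$ this contradicts Lemma 4.5. $\square$

*Proof of Corollary 4.2.* Run LSPE on the returned representation, using fresh tuples and $\delta=0.05$. Each round is a convex least squares problem of polynomial size. With $C=2$ and $1/(1-\gamma)=d$, the middle term of (2) is at most $4\sqrt2/40<1/6$. Polynomial $K$ and $N$, and polynomially many samples from $p_0$, make the remaining errors total less than $1/6$. The overall success probability exceeds $2/3$, which contradicts Theorem 4.1. $\square$

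## D Proofs for Further Settings

*Proof of Theorem 5.1.* Start from the MDP of Section 4.1. Replace each transition $(s,a)\to s'$ with $s\ne\bot$ by a path through $m$ waiting states $(s,a,1),\dots,(s,a,m)$. Each position on the path is a new step, whose neuron has the weights and input of $(s,a)$ under every action. Move the reward of $(s,a)$ to the last waiting state.

Add an action $\mathsf{quit}$, never played by $\pi_e$, which has input and reward zero and leads to $\bot$. There are now $d=m(m+1)\le2\log^3n$ steps. Set $\gamma=1-1/d$. Equation (1) holds with $\rho=e_d$ and a shift matrix $M$ whose nonzero entries are $\gamma$ or $\gamma\lambda$. Also $\theta V_{p_0}=\gamma^{d-1}\lambda^{m-1}>1/3$ for large $m$.

Let $D_j$ be the state-action law at step $j$ of $\pi_e$ started from $p_{\rm all}$. A behavior trajectory starts at a state drawn from $D_j$, with $j$ uniform. At each move, $\pi_b$ quits with probability $1/2$ and otherwise follows $\pi_e$. On step $j$,

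$$\nu\ge\frac{1-\gamma}{2d}D_j,\qquad d_{p_0}\le2(1-\gamma)D_j.$$

At $\bot$ we have $\nu(\bot,a)\ge\gamma\pi_e(a)/4$, so the ratio there is at most 8. The instance is therefore $(\frac1{2d^2},4d)$-valid.

Except with probability $N2^{-m}$, each of $N$ trajectories quits within $m$ moves. Such a trajectory leaves at most one waiting path, the one belonging to its starting state. It can be generated from a single tuple of the original MDP and independent draws of the starting position and the actions. Lemma 4.5 now gives a contradiction, as in Theorem 4.1. $\square$

*Proof of Theorem 5.2.* Use Lemma 4.3(b) for the first claim and Lemma 4.3(a) for the second. Keep the actions and target policy of Section 4.1. There are a single key $k$ and a secret sign $\theta$. Let $Z=\{0,1\}^{2m}$, and let $Z_0\subset Z$ be a uniformly random subset of size $2^m$.

**The instance.** Every state carries a label $z\in Z$. A state is either a start state $(v,z)$, with input $(0,v)$ and output $\sigma=v\in\{\pm1\}$, or a labelled cell. The reward is always the output $\sigma$.

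A pair with label $z$ and output $\sigma$ moves to the cell

$$\big((-1)^\mu\theta\sigma,\ \mathrm{Enc}_k(\mu)\big),\qquad\mu=\mathbf 1\{z\in Z_0\},$$

with a uniformly random label. The label and the coins are fixed in advance for each pair.

The new cell has content $\theta\sigma$. By (3), equation (1) holds with $\phi^\star=\sigma$, $\rho=1$ and $M=\theta\lambda/2$. Since $|\sigma|=1$, we have $\beta=1$.

Let $p_{\rm all}$ be uniform on the start states, and let $p_0$ be uniform on those with $v=+1$. To sample from $\nu$, draw a pair from $d_{p_{\rm all}}$ and, with probability $1/2$, redraw its label uniformly from $Z_0$. Then $d_{p_0}\le4\nu$.

The value is $V_{p_0}=1/(1-\theta\lambda/2)$, so the two possible values differ by at least $\lambda$. In case (b), $\lambda\ge1/(2n)$. In case (a), $\lambda>2/3$ for large $m$. In both cases the stated accuracy determines $\theta$.

**The data.** Draw the key, labels and coins at random, and generate each of $N\le2^{m^{3/4}}$ tuples from its own rollout. Except with probability $O(N^2m^22^{-m})$, the following all hold:

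- every rollout has length at most $m$;
- all labels are distinct;
- only the redrawn labels lie in $Z_0$.

At this cost in total variation, we may use fresh coins throughout and set $\mu=1$ exactly when the label was redrawn.

Condition on the rollout lengths and on which labels were redrawn. The labels are then independent of the remaining data. Their joint law, averaged over $Z_0$, is invariant under permutations of $Z$. As they are distinct with probability $1-o(1)$, we may replace them by independent uniform labels at cost $o(1)$.

Each tuple now has the following law. Its state is, with equal probability, a start state or a cell $(y,\mathrm{Enc}_k(0))$. Its public sign is uniform, because negating $v$ negates every sign along a rollout. Its reward $\sigma$ is determined by the kind of state, that sign and the action. Its next cell is $((-1)^\mu\theta\sigma,\mathrm{Enc}_k(\mu))$ for an independent fair bit $\mu$.

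The key is used only to encrypt. By the reduction in Appendix C, replacing all ciphertexts with uniform vectors changes the acceptance probability of a polynomial-time algorithm by less than $1/m^2$. After this replacement, $\theta$ and $\mu$ appear only through the uniform sign $(-1)^\mu\theta$. The data are then independent of $\theta$, which contradicts success with probability $2/3$. $\square$
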